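\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rC}{\mathrm{C}}
\DeclareMathOperator{\vech}{vech}

\begin{document}
\title{A short proof of asymptotic normality for mixed effects extreme value index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random effects let extreme value index regression share information among many small areas. The main theorem of Momoki and Yoshida (2023) asserts that the approximate maximum likelihood estimator in this model is asymptotically normal, with an explicit bias. We derive the limit law from one convexity inequality, without Laplace expansions. The proof treats the global maximizer and needs no relation between the number of areas and their sizes. The original conditions turn out to be incompatible, which proves the printed statement in a few lines but leaves it empty. We therefore work under regularity conditions that can be met. Under them, the limit law, with two covariance formulas corrected, holds if and only if a certain score is asymptotically centered. This is always so when the probability of exceeding the threshold does not depend on the random effect, and it can fail otherwise.
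\end{abstract}

\noindent
{\it Keywords: Asymptotic normality; Extreme value index regression; Log-concavity; Mixed effects model; Pareto-type distribution}

\section{Introduction}

Inference on rare events rests on the few observations that exceed a high threshold. When these are spread over many subgroups, or ``areas,'' it is natural to link the areas through random effects. Momoki and Yoshida (2023), hereafter MY, did so for the extreme value index (EVI) regression of Wang and Tsai (2009). Their Theorem 1 concerns the limit in which the number $J$ of areas and the average number $n_0$ of exceedances both diverge. It gives joint asymptotic normality, at rate $J^{1/2}$ for the mean and covariance of the random coefficients and at rate $(Jn_0)^{1/2}$ for the common coefficients. All our references to MY are to the arXiv version.

The argument of MY follows the theory of generalized linear mixed models (see Nie 2007; Jiang, Wand, and Bhaskaran 2022). It analyzes the area-wise modes, expands ratios of integrals to second order by Laplace's method, imports a lemma of Nie for the Hessian, and assumes along the way that the log-likelihood is concave. Momoki and Yoshida (2026) consider correlated random effects without covariates. Gao, Mo, and Lyu (2026) remove the restriction on relative growth rates for random intercept models with canonical link. They also use Laplace expansions, assume an unbiased score, and obtain the limit law for some root of the likelihood equations.

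Our proof has three ingredients. First, we couple each exceedance with an exactly Pareto one and regard the discrepancy as an omitted covariate. The bias then comes out of the same Hessian as the variance. Second, the integrand of the likelihood is log-concave in the random effect, so halving the integration variable bounds all the moments we need. Third, after a linear shift of that variable, the integrand's score is nearly constant in it, so there is nothing left to expand. The devices themselves are known: see Bobbia, Dombry, and Varron (2021) for coupling in extreme value theory, Fradelizi, Madiman, and Wang (2016) for sharp forms of the log-concave bound, and Cox and Reid (1987) for orthogonal parameters.

The statement of the theorem also needs attention. No model satisfies the conditions of MY (Proposition \ref{P1}). This proves their theorem exactly as printed, but only vacuously. If the conflict is removed by holding the thresholds fixed, the conclusion can be false (Proposition \ref{P2}). The substantive result is therefore our Theorem \ref{T1}. Its hypotheses are not those of MY: it drops several of them, adds the regularity condition (B2), and identifies a centering condition that is necessary and sufficient.

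Section \ref{S2} recalls the model and the estimator. Section \ref{S3} states the results, and Section \ref{S4} discusses their scope. All proofs are in the Appendix.

\section{Model and method}\label{S2}

\subsection{Mixed effects model under Pareto-type distribution}

There are $J$ independent areas. Area $j$ has an unobserved effect $U_j\sim N(0,\Sigma_0)$ in $\mathbb{R}^{p_\rA}$, with $\Sigma_0$ positive definite. Given $U_j$, its observations $(Y_{ij},X_{ij})$, $1\le i\le n_j$, are independent and identically distributed. The covariate $X_{ij}=(X_{\rA ij},X_{\rB ij})\in\mathbb{R}^{p_\rA}\times\mathbb{R}^{p_\rB}$ is independent of $U_j$, and $X_{\rA ij}$ is not almost surely zero. Given $U_j=u$ and $X_{ij}=x$, the response has the continuous survival function
\[
\bar F_j(y\mid u,x)=y^{-1/\gamma(u,x)}\mathcal{L}(y;u,x),\qquad
\log\gamma(u,x)=(\theta_\rA^0+u)^\top x_\rA+(\theta_\rB^0)^\top x_\rB,
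\]
where $\mathcal{L}$ is slowly varying in $y$. In MY the function $\mathcal{L}$ is fixed. We allow it to depend on $j$ and $J$.

\subsection{Approximate maximum likelihood estimator}

Fix thresholds $\omega_j>0$. Let $n_{j0}$ count the exceedances $Y_{ij}>\omega_j$ in area $j$, and put $n_0=J^{-1}\sum_jn_{j0}$. Treating the exceedances as exactly Pareto leads to
\begin{equation}\label{lik}
\ell(\theta_\rA,\theta_\rB,\Sigma)=\sum_{j=1}^J\log\int\phi(u;0,\Sigma)
\exp\Bigl[-\sum_{i:Y_{ij}>\omega_j}\Bigl\{\eta_{ij}+e^{-\eta_{ij}}\log\frac{Y_{ij}}{\omega_j}\Bigr\}\Bigr]du,
\end{equation}
where $\eta_{ij}=(\theta_\rA+u)^\top X_{\rA ij}+\theta_\rB^\top X_{\rB ij}$ and $\phi(\cdot\,;m,\Sigma)$ is the $N(m,\Sigma)$ density. The estimator $(\hat\theta_\rA,\hat\theta_\rB,\hat\Sigma)$ is any measurable maximizer of $\ell$ over all $\theta_\rA$, $\theta_\rB$ and positive definite $\Sigma$.

\section{Asymptotic properties}\label{S3}

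Limits are taken as $J\to\infty$, with $n_j$ and $\omega_j$ depending on $J$.

\subsection{Conditions}

MY let $\omega_j\to\infty$ and assume the following, where every convergence is uniform in $j$, $u$ and $x$.
\begin{enumerate}
\item[(A1)] $\mathcal{L}=c_0+c_1y^{-\beta}+\lambda$ with $y^\beta\lambda\to0$ as $y\to\infty$. Here $c_0>0$, $c_1$ and $\beta>0$ are functions of $(u,x)$, and they and $\lambda(y;u,x)$ are bounded and continuous.
\item[(A2)] As $y\to\infty$, $\bar F_j(y\mid u,x)/P(Y_{ij}>y\mid U_j=u)$ tends to a bounded continuous function $\delta(u,x)>0$.
\item[(A3)] $\inf_{j,u}n_jP(Y_{ij}>\omega_j\mid U_j=u)\to\infty$.
\item[(A4)] Given $U_j=u$, $n_{j0}/n_0$ has a bounded, continuous, positive limit in probability.
\item[(A5)] $n_0/J\to0$ in probability.
\item[(A6)] $(Jn_0)^{1/2}E[X_{ij}\zeta_j(u,X_{ij})]/P(Y_{ij}>\omega_j\mid U_j=u)^{1/2}$ has a bounded continuous limit, where $\zeta_j=c_1\gamma\beta(1+\gamma\beta)^{-1}\omega_j^{-1/\gamma-\beta}$.
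\end{enumerate}

\begin{proposition}\label{P1}
If $\mathcal{L}$ is fixed and $\omega_j\to\infty$, then (A1)--(A3) cannot all hold, even when $x$ is restricted to the support of the covariates. In particular, Theorem 1 of MY is vacuously true.
\end{proposition}

To formulate conditions that can be met, put $n=E[n_0]$. For each exceedance, define $Z_{ij}$ and $R_{ij}$ by
\begin{equation}\label{coupling}
Z_{ij}=\log\frac{\bar F_j(\omega_j\mid U_j,X_{ij})}{\bar F_j(Y_{ij}\mid U_j,X_{ij})},\qquad
\log\frac{Y_{ij}}{\omega_j}=\gamma(U_j,X_{ij})\,Z_{ij}\,e^{-R_{ij}/\sqrt{Jn}}.
\end{equation}
Given the random effects, the covariates and the set of exceeding units, the $Z_{ij}$ are independent standard exponential variables, by the probability integral transform. Thus $R_{ij}$ is the rescaled error of the Pareto approximation.

Let $E_{j,u}$ denote expectation given $U_j=u$ and $Y_{ij}>\omega_j$, and set
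\begin{gather*}
d_j(u)=n_jP(Y_{ij}>\omega_j\mid U_j=u)/n,\qquad \Phi_j(u)=E_{j,u}[X_{ij}X_{ij}^\top],\\
b_j(u)=\{Jnd_j(u)\}^{1/2}E_{j,u}\bigl[\{1-\gamma(u,X_{ij})^{-1}\log(Y_{ij}/\omega_j)\}X_{ij}\bigr].
\end{gather*}
Split $\Phi_j$ and $b_j$ into A and B blocks. Evaluating all functions at $U_j$, put
\[
K_j=\Phi_{\rA\rA j}^{-1}\Phi_{\rA\rB j},\qquad
S_j=d_j(\Phi_{\rB\rB j}-\Phi_{\rA\rB j}^\top K_j),\qquad
T_j=d_j^{1/2}(b_{\rB j}-K_j^\top b_{\rA j}).
\]
We assume the following, with constants $c,C>0$ free of $J$, $j$ and $u$.
\begin{enumerate}
\item[(B1)] $\inf_{j,u}nd_j(u)\to\infty$ and $d_j(u)\le C$.
\item[(B2)] $\Phi_j(u)\ge cI$ and $E_{j,u}[\exp(c|X_{ij}|+c|R_{ij}|)]\le C$.
\item[(B3)] $J^{-1}\sum_jE[S_j]$ and $J^{-1}\sum_jE[T_j]$ converge.
\end{enumerate}
Condition (B1) consists of (A3) and the counterpart of the bound in (A4). Condition (B3) says that the limiting variance and bias exist. Its first limit is positive definite, because $S_j\ge cd_jI$ and $J^{-1}\sum_jE[d_j(U_j)]=1$.

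Condition (B2) is not listed by MY. It allows bounded and Gaussian covariates, and it requires the Pareto error to be of order $(Jn)^{-1/2}$, the order that produces a finite bias. For example, $R_{ij}$ is bounded for large $J$ if $\gamma y|\partial_y\log\mathcal{L}|\le C(Jn)^{-1/2}$ on $y\ge\omega_j$. Note that (A6) does not control this error when $c_1=0$.

\subsection{Asymptotic normality}

Let $M$ be the duplication matrix, so that $M\vech\Sigma=\operatorname{vec}\Sigma$ for symmetric $\Sigma$. Define
\begin{gather*}
\Delta_\rB=\Bigl(\lim J^{-1}\sum_jE[S_j]\Bigr)^{-1},\qquad
b_\rB=\Delta_\rB\lim J^{-1}\sum_jE[T_j],\\
\Delta_\rC=2\bigl[M^\top(\Sigma_0\otimes\Sigma_0)^{-1}M\bigr]^{-1},\qquad
\Delta=\operatorname{diag}(\Sigma_0,\Delta_\rB,\Delta_\rC).
\end{gather*}
Let $\ell^*$ be \eqref{lik} with $\log(Y_{ij}/\omega_j)$ replaced by its exactly Pareto counterpart $\gamma(U_j,X_{ij})Z_{ij}$. Put $\kappa_J=J^{-1/2}E[\nabla\ell^*]$, where the gradient is taken with respect to $(\theta_\rA,n^{1/2}\theta_\rB,\vech\Sigma)$ at the true parameter.

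\begin{theorem}\label{T1}
Under (B1)--(B3), $\ell$ has a global maximizer with probability tending to one. If the probabilities $\bar F_j(\omega_j\mid u,x)$ do not depend on $u$, then
\begin{equation}\label{main}
\begin{bmatrix}
J^{1/2}(\hat\theta_\rA-\theta_\rA^0)\\
(Jn_0)^{1/2}(\hat\theta_\rB-\theta_\rB^0)\\
J^{1/2}\vech(\hat\Sigma-\Sigma_0)
\end{bmatrix}
+\begin{bmatrix}0\\ b_\rB\\ 0\end{bmatrix}
\xrightarrow{D}N(0,\Delta).
\end{equation}
In general, \eqref{main} holds if and only if $\kappa_J\to0$.
\end{theorem}

\begin{remark}
The limit \eqref{main} is that of MY, apart from the following points.
\begin{enumerate}
\item[(i)] MY add terms $n_0^{-1/2}b_\rA$ and $n_0^{-1/2}b_\rC$, with constant $b_\rA$ and $b_\rC$, to the first and third blocks. These tend to zero, so including them gives an equivalent statement.
\item[(ii)] Under (A1), integration by parts shows that the mean of $\{1-\gamma^{-1}\log(Y_{ij}/\omega_j)\}I(Y_{ij}>\omega_j)$ given $(u,x)$ is $\zeta_j+o(\omega_j^{-1/\gamma-\beta})$. Hence the leading term of $b_j$ is the quantity in (A6), once $n_0$ is read there as $n_j$. MY read it this way in proving their Lemma 2.
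\item[(iii)] Their $\Delta_\rB$ lacks the weight $d_j$. The weight averages out when $d_j$ is free of $u$ and $\Phi_j$ is free of $j$.
\item[(iv)] Their $\Delta_\rC$ has $(M^\top M)^{-1}M^\top$ in place of $M^\top$. The two agree for $p_\rA=1$. For $\Sigma_0=I_2$, their formula gives the off-diagonal entry variance $4$, whereas the correct value is $1$.
\end{enumerate}
\end{remark}

\begin{remark}
Theorem \ref{T1} applies in every dimension, with diverging thresholds and nonzero bias. Let the covariates have an exponential moment and a nonsingular second moment matrix, and take the Burr law
\[
\bar F_j(y\mid u,x)=\bigl\{1+(\alpha^{-1}-1)(y/\omega_j)^{1/\gamma(u,x)}\bigr\}^{-1},
\]
whose exceedance probability is $\alpha$. Let the $n_j$ be equal, with $n=n_j\alpha\to\infty$ and $\alpha\sqrt{Jn}\to\rho<\infty$. The variable $Z'=\gamma^{-1}\log(Y/\omega_j)$ satisfies $e^Z=\alpha+(1-\alpha)e^{Z'}$. Hence $(1-\alpha)Z'\le Z\le Z'$, and $R$ is bounded. Also $E_{j,u}[Z'\mid X]=-\alpha^{-1}\log(1-\alpha)$, so $b_j\to-\rho E[X]/2$.
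\end{remark}

The nested error model is an immediate special case.

\begin{corollary}
Let $X_{\rA ij}\equiv1$ and $\Sigma_0=\sigma_0^2$. If (B1)--(B3) hold and $\kappa_J\to0$, then \eqref{main} holds with $\Delta=\operatorname{diag}(\sigma_0^2,\Delta_\rB,2\sigma_0^4)$ and $S_j=d_j(U_j)\operatorname{cov}(X_{\rB ij}\mid U_j,Y_{ij}>\omega_j)$.
\end{corollary}

The centering condition does not follow from the other assumptions.

\begin{proposition}\label{P2}
There is a model with $\omega_j=1$ that satisfies (B1)--(B3), and satisfies (A1)--(A6) on the support of the covariates, for which the left side of \eqref{main} is not bounded in probability.
\end{proposition}

\section{Discussion}\label{S4}

The likelihood \eqref{lik} ignores what the number and covariates of the exceedances reveal about $U_j$, and $\kappa_J$ measures the effect of this omission. The resulting bias is familiar from panel data with effects that are correlated with the covariates (see Mundlak 1978; Arellano and Bonhomme 2009). In MY it is lost in the proof of Lemma 8, where $J$ remainders of order $O_P(1)$ are summed, divided by $(Jn_0)^{1/2}$ and discarded. Under (A5), that step needs control of their means. Our proof separates out the mean first, after which a crude variance bound suffices.

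One setting remains open. For a fixed Hall-class law with a random intercept and diverging deterministic thresholds, (A3) fails, and the exceedance counts of different areas have different orders of magnitude. Neither MY nor Theorem \ref{T1} covers this case.

\appendix
\section{Proof of theorems}

\begin{proof}[Proof of Proposition \ref{P1}]
By (A2), $\bar F_j(y\mid u,x)/\bar F_j(y\mid u,x')$ has a finite positive limit as $y\to\infty$. Comparing $y$ with $2y$ and using slow variation gives $\gamma(u,x)=\gamma(u,x')$. This holds for every $u$, so $x_\rA=x'_\rA$, which is absurd if $x$ and $x'$ are arbitrary. If they range over the support only, then $X_{\rA ij}$ equals a constant $x_\rA\ne0$, and $\gamma(-rx_\rA,x)\to0$ as $r\to\infty$. By (A1), $\mathcal{L}$ is bounded on $y\ge1$. Hence, once $\omega_j>1$, we have $P(Y_{ij}>\omega_j\mid U_j=-rx_\rA)\to0$ as $r\to\infty$. The infimum in (A3) is therefore zero.
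\end{proof}

From now on we assume only (B1)--(B3). We use the following notation.
\begin{itemize}
\item Within one area we drop the index $j$, and sums over $i$ run over its exceedances. We write $d=d_j(U_j)$, $k=nd$ and $N_i=1+|X_i|+|R_i|$. By (B1), $k\to\infty$ uniformly and $k\le Cn$. The positive constants $c$ and $C$ may change from line to line.
\item The parameter is $\psi=(m,t,\vech\Sigma)$, where $m=\theta_\rA-\theta_\rA^0$ and $t=n^{1/2}(\theta_\rB-\theta_\rB^0)$. Its true value is $\psi^0=(0,0,\vech\Sigma_0)$.
\item Let $h(y)=e^{-y}-1+y\ge0$. For $s\in\mathbb{R}^{p_\rA}$ and $|\tau|\le1$, put $w=(s,d^{1/2}t)$ and
\begin{gather*}
y_i=k^{-1/2}w^\top X_i+n^{-1/2}\tau R_i,\qquad g=k^{-1/2}\sum_i(Z_i-1)X_i,\\
H=\sum_iZ_ih(y_i),\qquad G(w,\tau)=H-w^\top g.
\end{gather*}
The function $G$ is convex in $(w,\tau)$.
\item Define
\[
\ell_j(\psi,\tau)=\log\int e^{\Lambda}\,ds,\qquad \Lambda=\log\phi(U+k^{-1/2}s;m,\Sigma)-G(w,\tau).
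\]
Let $\langle\cdot\rangle$ be the average over $s$ with density proportional to $e^\Lambda$, and put $z=\Sigma^{-1/2}(U+k^{-1/2}s-m)$.
\item We write $f=O^*(k^r)$ if, for every $q\ge1$ and every compact subset $\mathcal{K}$ of the parameter space,
\[
\limsup_{J\to\infty}\max_jE\Bigl[\sup_{\psi\in\mathcal{K},\,|\tau|\le1}\bigl\langle|k^{-r}f|^q\bigr\rangle\Bigr]<\infty.
\]
If $f$ is free of $(s,\psi,\tau)$, this just says that $k^{-r}f$ has bounded moments. By the inequalities of H\"older and Jensen, these orders add and multiply as usual and are preserved by $\langle\cdot\rangle$.
\end{itemize}

Up to a term free of $w$, $G$ equals $\sum_i(k^{-1/2}w^\top X_i+Z_ie^{-y_i})$. Substituting $u=U+k^{-1/2}s-m$ in \eqref{lik} and using \eqref{coupling}, we get, up to terms free of $\psi$,
\begin{equation}\label{two}
\ell=\sum_j\ell_j(\psi,J^{-1/2}),\qquad \ell^*=\sum_j\ell_j(\psi,0).
\end{equation}

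We also need one fact about sums. Let $f_i=f(U_j,X_{ij},Y_{ij})$, and suppose that each absolute moment of $f_i$ under $E_{j,u}$ is bounded uniformly in $j$, $u$ and large $J$. Then
\begin{equation}\label{sum}
k^{-1}\sum_if_i=E_{j,U}[f_i]+O^*(k^{-1/2})=O^*(1).
\end{equation}
Indeed, for independent centered $\varepsilon_i$ and $q\ge2$, Rosenthal's (1970) inequality states that $E|\sum\varepsilon_i|^q\le C_q\{(\sum E\varepsilon_i^2)^{q/2}+\sum E|\varepsilon_i|^q\}$. Apply it, given $U$, to the $n_j$ centered variables $f_iI(Y_{ij}>\omega_j)$. Both sums on the right are then $O(k)$.

\begin{lemma}\label{L1}
For each $r>0$, $\sup_{|w|\le r,\,|\tau|\le1}|G|=O^*(1)$. Moreover, there are an indicator $\chi$ and a variable $\xi=O^*(1)$, both free of $(s,\psi,\tau)$, such that $1-\chi=O^*(k^{-r})$ for every $r$ and
\[
G(w,\tau)\ge2\chi|w|-\xi\qquad\text{for all $w$ and all $|\tau|\le1$.}
\]
\end{lemma}

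\begin{proof}
We use the elementary bounds $y^2/(2+|y|)\le h(y)\le y^2e^{|y|}$. By \eqref{sum}, $g=O^*(1)$. For $|w|\le r$ we have $|y_i|\le Ck^{-1/2}N_i$, so the upper bound on $h$, (B2) and \eqref{sum} give the first claim.

Let $\Gamma=k^{-1}\sum_iZ_iX_iX_i^\top/N_i$. For a unit vector $v$, (B2) and the Cauchy--Schwarz inequality give
\[
c^2\le E_{j,u}[Z_i(v^\top X_i)^2]^2\le C\,E_{j,u}[Z_i(v^\top X_i)^2/N_i].
\]
Hence $E[\Gamma\mid U]\ge4aI$ for some constant $a>0$. Let $\chi$ indicate the event that $\Gamma\ge3aI$ and $|g|+2\le ak^{1/2}$. By \eqref{sum},
\[
1-\chi\le C\|\Gamma-E[\Gamma\mid U]\|+Ck^{-1/2}(|g|+2)=O^*(k^{-1/2}).
\]
Since $1-\chi$ equals each of its powers, it is $O^*(k^{-r})$ for every $r$.

First take $\tau=0$, so that $2+|y_i|\le N_i(2+k^{-1/2}|w|)$. If $\chi=1$, the lower bound on $h$ gives
\[
G\ge\frac{w^\top\Gamma w}{2+k^{-1/2}|w|}-|g||w|
\ge|w|\bigl\{a\min(|w|,k^{1/2})-|g|\bigr\}
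\ge2|w|-\frac{(|g|+2)^2}{4a}.
\]
If $\chi=0$, we use $G=\sum_i(y_i+Z_ie^{-y_i}-Z_i)\ge\sum_i(1+\log Z_i-Z_i)$. The last sum is $O^*(k)$, so its product with $1-\chi$ is $O^*(1)$. This settles $\tau=0$. The general case follows from the first claim and the convexity inequality $G(w,\tau)\ge2G(w/2,0)-G(0,-\tau)$.
\end{proof}

The next lemma takes the place of the Laplace expansion.

\begin{lemma}\label{L2}
We have $s=O^*(1)$ and $H=O^*(1)$.
\end{lemma}

\begin{proof}
The average $\langle\cdot\rangle$ has density proportional to $e^{-V}$, where $V(s)=G+|z|^2/2$ is convex. Since $V(s/2)\le\{V(s)+V(0)\}/2$,
\[
\bigl\langle e^{\{V(s)-V(0)\}/2}\bigr\rangle\le\frac{\int e^{-V(s/2)}\,ds}{\int e^{-V(s)}\,ds}=2^{p_\rA}.
\]
By Lemma \ref{L1}, $V(0)=O^*(1)$, so the positive part of $V$ is $O^*(1)$. The same lemma gives $2\chi|s|+|z|^2/2\le V+\xi$. Thus $\chi s$ and $z$ are $O^*(1)$. The bound on $z$ yields $s=O^*(k^{1/2})$, and so $(1-\chi)s=O^*(1)$ as well. Finally, $0\le H\le V+|w||g|$.
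\end{proof}

Put $\tilde X_i=X_{\rB i}-K^\top X_{\rA i}$ and $W=n^{-1/2}\sum_i(Z_i-1)\tilde X_i$, and define
\[
Q_j(\psi,\tau)=\log\phi(U_j;m,\Sigma)+t^\top(W_j-\tau T_j)-\tfrac12t^\top S_jt.
\]

\begin{lemma}\label{L3}
The vector $\nabla_\psi(\ell_j-Q_j)$ and its first derivatives in $(\psi,\tau)$ are $O^*(k^{-1/4})$.
\end{lemma}

\begin{proof}
By (B2), $K$ is bounded. The definitions, together with \eqref{coupling} and (B2), give
\begin{equation}\label{orth}
\begin{gathered}
E_{j,U}[Z_i\tilde X_iX_{\rA i}^\top]=0,\qquad
d\,E_{j,U}[Z_i\tilde X_iX_{\rB i}^\top]=d\,E_{j,U}[Z_i\tilde X_i\tilde X_i^\top]=S,\\
T=d\sqrt{Jn}\,E_{j,U}\bigl[Z_i(1-e^{-R_i/\sqrt{Jn}})\tilde X_i\bigr]
=d\,E_{j,U}[Z_iR_i\tilde X_i]+O((Jn)^{-1/2}).
\end{gathered}
\end{equation}
In particular, $S$ and $T$ are bounded. Also $W=O^*(1)$ by \eqref{sum}.

Since $\max_iN_i^8\le\sum_iN_i^8=O^*(k)$, Lemma \ref{L2} gives $H\max_iN_i^2=O^*(k^{1/4})$. Now $1-e^{-y}=y-h(y)$, and $|y_i|\le Ck^{-1/2}(1+|s|)N_i$ for $\psi\in\mathcal{K}$. Hence, for any weights with $|f_i|\le CN_i^2$,
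\begin{equation}\label{lin}
\sum_if_iZ_i(1-e^{-y_i})=\sum_if_iZ_iy_i+O^*(k^{1/4})=O^*(k^{1/2}).
\end{equation}

Substitute $s=s'-d^{1/2}Kt$ in the integral defining $\ell_j$, and let $D$ denote the gradient in $(\psi,\tau)$ at fixed $s'$. Then $D_ty_i=n^{-1/2}\tilde X_i$, and \eqref{sum}--\eqref{lin} give
\begin{align*}
D_tG&=n^{-1/2}\sum_iZ_i(1-e^{-y_i})\tilde X_i-W=St+\tau T-W+O^*(k^{-1/4}),\\
D_tD_t^\top G&=n^{-1}\sum_iZ_ie^{-y_i}\tilde X_i\tilde X_i^\top=S+O^*(k^{-1/2}),\\
D_\tau D_tG&=n^{-1}\sum_iZ_ie^{-y_i}R_i\tilde X_i=T+O^*(k^{-1/2}),\\
D_\tau G&=n^{-1/2}\sum_iZ_i(1-e^{-y_i})R_i=O^*(1).
\end{align*}
The derivatives of $\log\phi(v;m,\Sigma)$ are polynomials in $v$ with coefficients bounded on $\mathcal{K}$. Here $v=U+k^{-1/2}s=U+O^*(k^{-1/2})$, and each $D_t$ applied to this term brings a factor $n^{-1/2}K$. Altogether, $D\Lambda=O^*(1)$, while
\[
\varrho\coloneqq D_\psi\Lambda-\nabla_\psi Q_j
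\]
and $D\varrho^\top$ are $O^*(k^{-1/4})$.

We may differentiate under the integral, because $G\ge-\xi$ and the derivatives of $\Lambda$ grow at most exponentially in $|s|$, against a Gaussian factor. This gives the usual missing-data identities (see Louis 1982):
\[
\nabla_\psi(\ell_j-Q_j)=\langle\varrho\rangle,\qquad
\nabla_{(\psi,\tau)}\langle\varrho\rangle^\top
=\langle D\varrho^\top\rangle+\langle(D\Lambda)\varrho^\top\rangle-\langle D\Lambda\rangle\langle\varrho\rangle^\top.
\]
Every term on the right is $O^*(k^{-1/4})$.
\end{proof}

The last lemma is needed only because we treat the global maximizer without assuming concavity.

\begin{lemma}\label{L4}
For each $\varepsilon>0$ there is a compact subset of the parameter space that, for large $J$, contains $\{\psi:\ell(\psi)\ge\ell(\psi^0)\}$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Sigma$ have eigenvalues $\sigma_l^2$, and let $\Omega$ have the same eigenvectors and eigenvalues $\min(\sigma_l^{-1},n^{1/2})$. From $U-m=\Sigma^{1/2}z-k^{-1/2}s$ we get $d|\Omega(U-m)|\le C(|z|+|s|)$. Therefore
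\begin{align*}
\int\phi(U+k^{-1/2}s;m,\Sigma)e^{-|s|}\,ds
&\le Ce^{-cd|\Omega(U-m)|}(\det\Sigma)^{-1/2}\int e^{-(|z|+|s|)/2}\,ds\\
&\le Ce^{-cd|\Omega(U-m)|}\det\Omega.
\end{align*}
For the last step, work in the eigenbasis and change variables from $s_l$ to $z_l$ whenever $\sigma_l^{-1}>n^{1/2}$. Each such change contributes a factor $k^{1/2}\sigma_l\le Cn^{1/2}\sigma_l$.

By Lemma \ref{L1}, $G\ge|s|+cd|t|-\xi$ if $\chi=1$, and $\ell_j\le\xi+(p_\rA/2)\log k$ if $\chi=0$. Restricting the integral to $|s|\le1$ shows that $\ell_j(\psi^0,\tau)$ is bounded below by an $O^*(1)$ variable. Hence, for all $\psi$ and $\tau$,
\begin{equation}\label{up}
\ell_j(\psi,\tau)-\ell_j(\psi^0,\tau)\le\chi_j\bigl\{\log\det\Omega-cd_j|t|-cd_j|\Omega(U_j-m)|\bigr\}+\xi_j',
\end{equation}
where $\xi'_j=O^*(1)$ is free of $(\psi,\tau)$.

Consider the compact set of matrix--vector pairs with $\|\Omega\|+|v|=1$, and let $\bar d(u)=J^{-1}\sum_jd_j(u)$. On this set,
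\[
J^{-1}\sum_j\chi_jd_j|\Omega U_j-v|=E\bigl[\bar d(U)|\Omega U-v|\bigr]+o_P(1).
\]
This holds pointwise by Chebyshev's inequality and the bound on $1-\chi_j$, and then uniformly because the Lipschitz constants are $O_P(1)$. Since $\bar d\le C$ and $E[\bar d(U)]=1$, the expectation is at least $r\{1-CP(|\Omega U-v|\le r)\}$ for any $r>0$. As $U$ has a density, compactness gives a fixed $r$ for which this is at least $r/2$ throughout the set.

Now average \eqref{up} over $j$ at $\tau=J^{-1/2}$, and apply the last bound by homogeneity with $v=\Omega m$. The averages of $\chi_j$ and of $\chi_jd_j$ tend to one in probability. Thus, with probability tending to one, uniformly on $\{\ell(\psi)\ge\ell(\psi^0)\}$,
\[
c(|t|+\|\Omega\|+|\Omega m|)-\log\det\Omega\le O_P(1).
\]
This bounds $t$, $\Omega$, $\Omega^{-1}$ and $m$. Finally, $\|\Omega\|<n^{1/2}$ forces $\Sigma=\Omega^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
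Write $\bar\ell=J^{-1}\sum_j\ell_j$ and $b=(0,b_\rB,0)$.

\begin{step}
We linearize the likelihood equation. Each $Q_j$ is affine in $(U_j,U_jU_j^\top,W_j,T_j,S_j)$, with smooth coefficients. These variables are independent across $j$ and have bounded moments, and $E[W_j]=0$. By Lemma \ref{L3}, (B3) and Chebyshev's inequality, $\nabla_\psi\bar\ell$ and its first derivatives converge in probability, uniformly on compact sets, to $\nabla_\psi Q$ and its first derivatives, where
\[
Q(\psi,\tau)=E[\log\phi(U;m,\Sigma)]-\tau t^\top\Delta_\rB^{-1}b_\rB-\tfrac12t^\top\Delta_\rB^{-1}t.
\]
The only stationary point of $Q(\cdot,0)$ is $\psi^0$. The Fisher information of $N(m,\Sigma)$ at $(0,\Sigma_0)$ is $\operatorname{diag}(\Sigma_0^{-1},\Delta_\rC^{-1})$. Hence $\nabla_\psi^2Q=-\Delta^{-1}$ and $\partial_\tau\nabla_\psi Q=-\Delta^{-1}b$ at $(\psi^0,0)$.

By Lemma \ref{L4} and continuity, a maximizer $\hat\psi$ exists with probability tending to one, and it is tight in the parameter space. By \eqref{two}, $\nabla_\psi\bar\ell(\hat\psi,J^{-1/2})=0$. It follows that $\hat\psi\to\psi^0$ in probability. Integrating the derivative of $\nabla_\psi\bar\ell$ along the segment from $(\psi^0,0)$ to $(\hat\psi,J^{-1/2})$ gives
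\begin{equation}\label{expand}
J^{1/2}\nabla_\psi\bar\ell(\psi^0,0)=\{\Delta^{-1}+o_P(1)\}J^{1/2}(\hat\psi-\psi^0)+\Delta^{-1}b+o_P(1).
\end{equation}
\end{step}

\begin{step}
We find the law of the left side of \eqref{expand}. By \eqref{two}, its mean is $\kappa_J$. The vectors $\nabla_\psi(\ell_j-Q_j)(\psi^0,0)$ are independent, and their variances tend to zero uniformly by Lemma \ref{L3}. The vector $\nabla_\psi Q_j(\psi^0,0)$ consists of $W_j$ and the Gaussian score of $U_j$, so it is centered. Therefore
\[
J^{1/2}\nabla_\psi\bar\ell(\psi^0,0)-\kappa_J=J^{-1/2}\sum_j\nabla_\psi Q_j(\psi^0,0)+o_P(1)\xrightarrow{D}N(0,\Delta^{-1}).
\]
Here we used Lyapunov's theorem, with $E[W_j\mid U_j]=0$ and $E[W_jW_j^\top\mid U_j]=S_j$.

Together with \eqref{expand}, this shows that $J^{1/2}(\hat\psi-\psi^0)+b\xrightarrow{D}N(0,\Delta)$ if and only if $\kappa_J\to0$. It also shows that $J^{1/2}(\hat\psi-\psi^0)$ can be bounded in probability only if $\kappa_J$ is bounded. The variables $n_{j0}/n$ are independent and $O^*(1)$, so $n_0/n\to1$ in probability. We may therefore replace $n$ by $n_0$ in the normalization.
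\end{step}

\begin{step}
Suppose that $\bar F_j(\omega_j\mid u,x)$ is free of $u$. Then $U_j$ is independent of the covariates and the exceedance indicators jointly. Given these, the $j$th term of $\ell^*$ is the exact log-likelihood of the variables $\gamma(U_j,X_{ij})Z_{ij}$. Its gradient in $(\theta_\rA,\theta_\rB,\Sigma)$ at the true parameter is thus a conditional expectation of the complete-data score. That score consists of $\sum_i(Z_i-1)X_i$ and $\nabla_\Sigma\log\phi(U_j;0,\Sigma_0)$, and both have mean zero. Hence $\kappa_J=0$.
\end{step}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $X_{\rA ij}\equiv1$, $\Sigma_0=1$ and $\theta_\rA^0=\theta_\rB^0=0$, and let $X_{\rB ij}=\pm1$ with equal probabilities. Take $\omega_j=1$, $n_j=2\lceil J^{1/2}\rceil$ and
\[
\bar F_j(y\mid u,x)=\tfrac14(2+x_\rB\tanh u)\,y^{-\exp(-u)},\qquad y\ge1,
\]
interpolated linearly to the value $1$ at $y=0$. Then $n=\lceil J^{1/2}\rceil$, $d_j=1$, $c_1=0$, $R_{ij}=0$ and $\delta=1+\frac12x_\rB\tanh u$. The matrix $\Phi_j$ has unit diagonal and off-diagonal entry $\frac12\tanh u$. All the stated conditions follow.

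Differentiating \eqref{lik} shows that, at $(\psi^0,0)$,
\[
\partial_m\ell_j=\sum_i\bigl(Z_i\langle e^{-s/\sqrt n}\rangle-1\bigr),\qquad
n^{1/2}\partial_t\ell_j=\sum_iX_{\rB i}\bigl(Z_i\langle e^{-s/\sqrt n}\rangle-1\bigr).
\]
The $Z_i$ are exchangeable given $U_j$, the covariates and the set of exceeding units, and $\langle\cdot\rangle$ depends on them only through their sum. Hence $n^{1/2}E[\partial_t\ell_j]=E[\bar X_j\,\partial_m\ell_j]$, where $\bar X_j$ is the mean of $X_{\rB i}$ over the exceedances, or zero if there are none.

In $L^2$, we have $\bar X_j-\frac12\tanh U_j\to0$, and $\partial_m\ell_j-U_j\to0$ by Lemma \ref{L3}. The B component of $\kappa_J$ is therefore
\[
(J/n)^{1/2}\bigl\{\tfrac12E[U\tanh U]+o(1)\bigr\}\to\infty.
\]
Step 2 above now gives the claim.
\end{proof}

\end{document}
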